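\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bR}{\underline{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Rank of Hypercube Tensors with Generic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weitz's explicit $[n]^{2k+1}$ tensors of rank at least $2n^k-n^{k-1}$ are tensor products of one $n\times n\times n$ tensor with $k-1$ identity matrices. We ask how large the rank of such a product can be. Over $\C$, a generic $n\times n\times n$ factor gives rank between $n^{k+1}/(k+2)$ and $n^{k+1}$. More generally, a product of $j$ independent generic complex tensors, with all sides equal to $n$ and total order $r$, has rank and border rank between $n^{r-j}/\binom rj$ and $n^{r-j}$. It follows that for every $\eps>0$ there are $[n]^r$ tensors, of arbitrarily large order, that have rank at least $n^{(1-\eps)r}$ and arithmetic formulas of size $rn^{O_\eps(1)}$. These tensors are not explicit. The lower bounds come from differentiating a decomposition with respect to the entries of the factors. We also show that the assumption of equal sides cannot be dropped.
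\end{abstract}

\section{Introduction}
The rank of a Kronecker product of matrices is the product of their ranks. For tensors this rule fails, even when the indices of the two factors are all kept separate \cite{CJZ18,CGJ19}. The known lower bounds for such a product can be far below the product of the ranks.

Products of this kind are implicit in a construction of Weitz \cite{Wei11}. Let $n=2^l$, and write a three-dimensional tensor as a matrix of linear forms with one variable per slice. Weitz starts from the identity matrix $I_{n^{k-1}}$ and applies the step
\[
A(s)\longmapsto\begin{bmatrix}A(s)&A(t)\\A(t)&0\end{bmatrix}
\]
$l$ times. He shows that the resulting $n^k\times n^k\times n$ tensor $A^{(l)}$ has rank at least $2n^k-n^{k-1}$. Splitting each long index into $k$ short ones gives an $[n]^{2k+1}$ tensor, which inherits the bound.

Let $W_l$ be the $n\times n\times n$ tensor obtained by starting from $I_1$ instead. By induction on the steps, $A^{(l)}(s)$ is the Kronecker product of $W_l(s)$ and $I_{n^{k-1}}$. So, up to the order of its indices, Weitz's hypercube tensor is $H_k(W_l)$, where
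\[
H_k(T)=T\otimes\underbrace{I_n\otimes\dots\otimes I_n}_{k-1}.
\]
We call $T$ the \emph{pattern}. This suggests the question we study. \emph{How large can the rank of $H_k(T)$ be if the pattern is changed? Must a product of tensors of bounded order have rank near $n^{\lfloor r/2\rfloor}$, where $r$ is the total order?} We determine the largest rank of $H_k(T)$ over $\C$ to within a factor $k+2$, and we answer the second question in the negative.

\subsection{Importance of the Question}
For a tensor $A$ of shape $[n]^r$, put $f_A=\sum A(i_1,\dots,i_r)\,x_{1,i_1}\cdots x_{r,i_r}$. Two earlier results frame the problem.
\begin{itemize}
\item {\bf Theorem} (Raz \cite{Raz10}). {\it Suppose $r=O(\log n/\log\log n)$. A formula of size $n^c$ for $f_A$ forces the rank of $A$ to be at most $n^{r(1-2^{-O(c)})}$. Hence rank $n^{r(1-o(1))}$ rules out formulas of polynomial size.}
\item {\bf Theorem} (Efremenko, Garg, Oliveira and Wigderson \cite{EGOW18}). {\it Mapping $[n]^r$ tensors linearly to matrices and using subadditivity of matrix rank cannot prove a lower bound above $2^rn^{\lfloor r/2\rfloor}$.}
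\end{itemize}
A product of tensors of bounded order has a formula of polynomial size, so it is a basic test case for Raz's theorem. Lower bounds from linear maps to matrices do multiply under tensor products \cite{CJZ18}, but the second theorem limits them. The recently announced lower bound for matrix multiplication \cite{Ope26b} also stays below $n^{r/2}$, since the rank of a matrix multiplication tensor is at most the square root of its number of entries. We know of no earlier family in Raz's range, with $r\to\infty$, that has formulas of polynomial size and rank $n^{(1/2+\delta)r}$ for a constant $\delta>0$. Here we reach $n^{(1-\eps)r}$ for every $\eps>0$.

\subsection{Methodology}
Counting parameters does not suffice. The tensor $H_k(T)$ depends on only $n^3$ parameters, while we want a rank of order $n^{k+1}$. Instead we differentiate a decomposition $j$ times with respect to the parameters. The vectors in the decomposition may depend on them in a complicated way, but $j$ derivatives can alter at most $j$ vectors of a simple tensor. All derivatives of one term therefore lie in a space of small dimension. For a product of $j$ generic tensors, the derivatives span the whole ambient space, so there must be many terms.

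\subsection{Definitions}
Tensors are over $\C$ unless stated otherwise, and $n\ge2$. A tensor $A\in\C^{n_1\times\dots\times n_r}$ has \emph{order} $r$. Its indices are called \emph{legs}, and the $n_h$ are its \emph{sides}. It is a \emph{hypercube of side $n$} if every $n_h$ equals $n$. A \emph{simple} tensor is a nonzero product $v_1\otimes\dots\otimes v_r$. The \emph{rank} $R[A]$ is the least number of simple tensors that sum to $A$. The \emph{border rank} $\bR[A]\le R[A]$ is the least $\rho$ such that $A$ is a limit of tensors of rank at most $\rho$.

In $A\otimes B$ all legs stay separate, so the orders add. We have $R[A\otimes B]\le R[A]R[B]$, and merging legs never increases rank. A hypercube of side $n$ and order $d$ has rank at most $n^{d-1}$.

\subsubsection{Flattenings, Balls, and Generic Tensors}
For a set $J$ of legs, the \emph{flattening} $A_J$ is the matrix whose rows are indexed by the legs in $J$ and whose columns are indexed by the other legs. Let $V(J,j)$ be the number of tuples in $\prod_{h\in J}[n_h]$ that differ from $(1,\dots,1)$ in at most $j$ places. If $J$ consists of $t\ge j$ legs of side $n$, then
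\begin{equation}\label{ball}
V(J,j)=\sum_{i=0}^j\binom ti(n-1)^i\le\binom tj n^j.
\end{equation}

Let $\tau(T)$ be the transcendence degree over $\Q$ of the field generated by the entries of $T$. We call $T$ \emph{generic} if its entries are algebraically independent over $\Q$. Tensors $T_1,\dots,T_j$ are \emph{independent} if their entries together generate a field of transcendence degree $\sum_i\tau(T_i)$. Tensors with independent real or complex Gaussian entries are generic and independent with probability one.

The condition $\bR[A]\le\rho$ is Zariski closed. A border rank lower bound for a product of independent generic factors therefore holds on a nonempty Zariski open set of factors, and in particular for some factors with integer entries.

\subsection{Derivations and Border Rank}
We use two standard results. A \emph{derivation} of a field is an additive map $\partial$ from the field to itself with $\partial(ab)=a\,\partial b+b\,\partial a$. Every derivation of $\C$ vanishes on $\Q$. We apply derivations to tensors entry by entry.

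\begin{theorem}[{\cite[Chapter VIII, \S5]{Lan02}}]\label{der}
If $Y\subset\C$ is algebraically independent over $\Q$, there are derivations $\partial_y$ of $\C$, for $y\in Y$, with $\partial_yy=1$ and $\partial_yy'=0$ for all other $y'\in Y$. A derivation that preserves a subfield $K$ preserves the algebraic closure of $K$ in $\C$. A derivation that vanishes on $K$ vanishes on that closure.
\end{theorem}

\begin{theorem}[{Alder; see \cite[Theorem 20.24]{BCS97} and \cite[Section 2]{CJZ18}}]\label{alder}
If $\bR[A]=\rho$, there is a sum of $\rho$ simple tensors over the Laurent series field $\C((\xi))$ whose entries lie in $\C[[\xi]]$ and whose constant term is $A$.
\end{theorem}

\section{The Main Result}
We first prove an inequality for arbitrary tensors and then apply it to products. For a tensor $A$ and a set $J$ of legs, let $\mathcal D_j(A,J)$ be the $\C$-span of the columns of all the matrices
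\[
(\partial_1\cdots\partial_jA)_J,
\]
where $\partial_1,\dots,\partial_j$ range over the derivations of $\C$.

\begin{theorem}\label{cover}
For every complex tensor $A$, every set $J$ of its legs, and every $j\ge0$,
\[
\bR[A]\ge\frac{\dim\mathcal D_j(A,J)}{V(J,j)}.
\]
\end{theorem}
\begin{proof}
Let $\rho=\bR[A]$ and $L=\C((\xi))$, and let $\tilde A=z_1+\dots+z_\rho$ be the sum given by Theorem \ref{alder}. Extend each derivation of $\C$ to $L$ by applying it to every coefficient. The extension is a derivation, because each coefficient of a product of Laurent series is a finite sum of products. It preserves $\C[[\xi]]$ and commutes with taking constant terms.

Consider one term $z=v_1\otimes\dots\otimes v_r$. For each leg $h$, choose a basis $b_{h,1},\dots,b_{h,n_h}$ of $L^{n_h}$ with $b_{h,1}=v_h$. Let $U(z)$ be the $L$-span of the tensors $\bigotimes_{h\in J}b_{h,i_h}$ in which at most $j$ of the indices $i_h$ differ from $1$. This space has dimension $V(J,j)$, and its definition involves no derivation.

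By the product rule, $\partial_1\cdots\partial_jz$ is a sum of tensors $w_1\otimes\dots\otimes w_r$ with $w_h=v_h$ for all but at most $j$ legs. Each column of the flattening of such a tensor is a multiple of $\bigotimes_{h\in J}w_h$, which lies in $U(z)$. So for every choice of derivations, the columns of $(\partial_1\cdots\partial_j\tilde A)_J$ lie in the same space
\[
U=U(z_1)+\dots+U(z_\rho),\qquad\dim_LU\le\rho\,V(J,j).
\]

Choose a basis of $\mathcal D_j(A,J)$ consisting of columns of matrices $(\partial_1\cdots\partial_jA)_J$. The corresponding columns for $\tilde A$ have entries in $\C[[\xi]]$, and their constant terms form this basis. Some maximal minor of these columns thus has a nonzero constant term, so they are linearly independent over $L$. They lie in $U$, which gives $\dim\mathcal D_j(A,J)\le\rho\,V(J,j)$.
\end{proof}

For $j=0$ this is the usual flattening bound. For a product, we spend one derivative on each factor that has free parameters.

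\begin{theorem}\label{product}
Let $T_1,\dots,T_j$ be independent tensors. Let $S$ be a tensor with rational entries, possibly the scalar $1$, and let $J_0$ be a set of its legs. Let $J$ consist of $J_0$ and all legs of $T_1,\dots,T_j$. Then
\[
\bR[T_1\otimes\dots\otimes T_j\otimes S]\ge\frac{\tau(T_1)\cdots\tau(T_j)\,\operatorname{rank}S_{J_0}}{V(J,j)}.
\]
\end{theorem}
\begin{proof}
Call the product $A$. Choose a set $Y_i$ of $\tau(T_i)$ algebraically independent entries of $T_i$. The algebraic closure $K_i$ of $\Q(Y_i)$ in $\C$ contains every entry of $T_i$. By independence, the $Y_i$ are disjoint and their union $Y$ is algebraically independent. Take the derivations $\partial_y$ of Theorem \ref{der}. If $y\in Y_i$, then $\partial_y$ preserves $K_i$ and vanishes on $K_{i'}$ for $i'\ne i$. Hence for $y_1\in Y_1,\dots,y_j\in Y_j$,
\[
\partial_{y_1}\cdots\partial_{y_j}A=\partial_{y_1}T_1\otimes\dots\otimes\partial_{y_j}T_j\otimes S.
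\]
Let $X_i$ be the span of the tensors $\partial_yT_i$ with $y\in Y_i$. The entry of $\partial_yT_i$ at the position of $y'\in Y_i$ is $1$ if $y'=y$ and $0$ otherwise, so $\dim X_i=\tau(T_i)$. The displayed identity shows that $\mathcal D_j(A,J)$ contains the tensor product of $X_1,\dots,X_j$ and the column space of $S_{J_0}$. Now apply Theorem \ref{cover}.
\end{proof}

Our main result is that rank is multiplicative for generic hypercubes of the same side, up to a factor that does not depend on the side.

\begin{theorem}\label{main}
Let $T_1,\dots,T_j$ be independent generic hypercubes of side $n$, whose orders are positive and sum to $r$. Then
\[
\frac{n^{r-j}}{\binom rj}\le\bR[T_1\otimes\dots\otimes T_j]\le R[T_1\otimes\dots\otimes T_j]\le\prod_{i=1}^jR[T_i]\le n^{r-j}.
\]
If every factor has order $d$, the lower bound is at least $\bigl(n^{d-1}/(ed)\bigr)^j$. For a single generic hypercube $T$ of side $n$ and order $d$,
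\[
\bR[T^{\otimes j}]\ge\bigl(n^{d-1}/(dj)\bigr)^j.
\]
\end{theorem}
\begin{proof}
The upper bounds were noted in the definitions. For the first lower bound, use Theorem \ref{product} with $S=1$. The numerator is $n^r$, and \eqref{ball} bounds the denominator. The second bound follows from $\binom{dj}j\le(ed)^j$.

For the last bound, let $Y$ be the set of entries of $T$ and let $J$ contain all $dj$ legs. Each $E_y=\partial_yT$ is a standard basis tensor, and a further derivation sends it to zero. Therefore
\[
\partial_{y_1}\cdots\partial_{y_j}T^{\otimes j}=\sum_\pi E_{y_{\pi(1)}}\otimes\dots\otimes E_{y_{\pi(j)}},
\]
where $\pi$ ranges over the permutations of $[j]$. Distinct multisets $\{y_1,\dots,y_j\}$ give nonzero tensors with disjoint supports, so $\dim\mathcal D_j(T^{\otimes j},J)\ge n^{dj}/j!$. By \eqref{ball}, $V(J,j)\le(djn)^j/j!$. Theorem \ref{cover} finishes the proof.
\end{proof}

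In Weitz's construction all factors but one are matrices. These can be flattened instead of differentiated, which gives a better constant.

\begin{corollary}\label{weitz}
Let $T\in\C^{n\times n\times n}$ and $k\ge1$.
\begin{enumerate}
\item[(i)] $\bR[H_k(T)]\ge\tau(T)\,n^{k-1}/\bigl((k+2)(n-1)+1\bigr)$. In particular, for generic $T$,
\[
\frac{n^{k+1}}{k+2}\le\bR[H_k(T)]\le R[H_k(T)]\le n^{k+1}.
\]
The last inequality holds for every $T$.
\item[(ii)] If $k\ge2$, every way of merging the legs of $H_k(T)$ into three groups gives a tensor of rank at most $n^{k-2}\mu(n)$, where $\mu(n)$ is the rank of $n\times n$ matrix multiplication.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Apply Theorem \ref{product} with $j=1$ and $S=I_n^{\otimes(k-1)}$, letting $J_0$ contain one leg of each identity matrix. Then $S_{J_0}=I_{n^{k-1}}$ and $J$ has $k+2$ legs. The upper bound follows from $R[T]\le n^2$.

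(ii) If two legs of $T$ share a group, then $T$ has rank at most $n$ after merging. If both legs of an identity matrix share a group, that factor has rank $1$ after merging. In either case the total is at most $n^k\le n^{k-2}\mu(n)$. Otherwise, exactly one group misses the first identity matrix. Slice $T$ along its leg in that group. The product of $T$ and the first identity matrix becomes the bilinear map $(s,B)\mapsto T(s)B$, where $B$ is an $n\times n$ matrix. This has rank at most $\mu(n)$, and each of the other $k-2$ identity matrices costs a factor of at most $n$.
\end{proof}

Since $\mu(n)\le n^{9/4+o(1)}$ \cite{Ope26a}, the bound in (ii) is at most $n^{k+1/4+o(1)}$. So for fixed $k\ge2$, part (i) cannot be obtained as in \cite{Wei11}, by merging legs and bounding the rank of a three-dimensional tensor.

A small change to $W_l$ already has this effect. Weitz's block inequality \cite[Theorem 3]{Wei11} permits $A(s)+E(t)$ in the upper left corner for any $E$, and his construction takes $E=0$. Taking $E$ generic in the last step of the construction of $W_l$ gives a pattern $T$ with $\tau(T)=n^3/8$. Then $H_k(T)$ has rank at least $n^{k+1}/(8k+16)$.

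Using many generic factors takes the rank far beyond $n^{r/2}$. As in \cite{Raz10}, formulas may contain arbitrary constants.

\begin{corollary}\label{formula}
Let $d\ge2$ divide $r$. There is an integer tensor $A$ of shape $[n]^r$ such that $f_A$ has a formula of size $O(rn^d)$ and, over $\C$,
\[
\bR[A]\ge n^{r(1-\eta)},\qquad\eta=\frac{1+\log_n(ed)}d.
\]
\end{corollary}
\begin{proof}
Let $j=r/d$. Choose integer hypercubes $T_1,\dots,T_j$ of order $d$ in the open set where the lower bound of Theorem \ref{main} holds, and let $A$ be their product. Then $\bR[A]\ge(n^{d-1}/(ed))^j=n^{r(1-\eta)}$. The polynomial $f_A$ is a product of $j$ polynomials, each a sum of at most $n^d$ monomials of degree $d$.
\end{proof}

As $d$ grows, $\eta$ tends to $0$ uniformly in $n$. So the $o(1)$ in Raz's criterion cannot be replaced by any positive constant, even if one requires $r\to\infty$. Some restriction on $r$ is needed too: for $n=2$ and $r=d2^d$, we get rank $2^{r(1-o(1))}$ with formulas of size $O(r^2)$.

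The bound also passes to larger families. A \emph{tensor train} of width $w$ is a tensor of the form $A(i_1,\dots,i_r)=M_1(i_1)\cdots M_r(i_r)$, where the $M_1(i)$ are row vectors, the $M_r(i)$ are column vectors, and the others are $w\times w$ matrices. For even $r$, Khrulkov, Novikov and Oseledets \cite{KNO18} used a flattening to show that almost every such $[n]^r$ tensor has rank at least $\min(n,w)^{r/2}$.

\begin{corollary}\label{train}
Let $c\ge1$ be an integer, let $d=2c+1$ divide $r$, and let $w\ge n^c$. Outside a proper Zariski closed set of choices of the $M_h(i)$, a tensor train of shape $[n]^r$ and width $w$ has border rank at least $\bigl(n^{d-1}/(ed)\bigr)^{r/d}$.
\end{corollary}
\begin{proof}
Every hypercube of side $n$ and order $2c+1$ is a tensor train of width $n^c$. The first $c$ factors form the unit row vector indexed by the first $c$ indices, the last $c$ form the corresponding unit column vector, and the middle matrix holds the entries. Joining such trains end to end shows that every product of $r/d$ of these hypercubes is a tensor train of width $w$. By Theorem \ref{main}, the closed set of choices that violate the bound is proper.
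\end{proof}

For $w=n$ and $r$ divisible by $3$, this raises the exponent of $n$ from $r/2$ to $2r/3$.

Finally, we show that the sides matter. Suppose Weitz's starting matrix $I_m$ is kept separate from the pattern, but its two legs are not split. For generic $T$, Theorem \ref{product} gives $\bR[T\otimes I_m]\ge n^3m/(3n+m-3)$, which is at least $n^2m/4$ when $m\le n$. For large $m$ no bound of order $n^2m$ holds.

\begin{theorem}\label{long}
Fix $n$ and any $T\in\C^{n\times n\times n}$. As $m\to\infty$,
\[
R[T\otimes I_m]\le(6n+2+o(1))\,m.
\]
If $T$ is symmetric, then $6n+2$ may be replaced by $2n+2$.
\end{theorem}
\begin{proof}
Take $D=3n$ variables $x=(x',x'',x''')$, and for $a,b,c\in\C^n$ put
\[
g_{abc}(x)=(a\cdot x')(b\cdot x'')(c\cdot x''').
\]
Let $\lambda$ be the linear functional on $\C[x]$ that sends $x'_hx''_ix'''_j$ to $T_{hij}$ and every other monomial to $0$. If $T$ is symmetric, take instead $D=n$ and $x'=x''=x'''=x$; then $\lambda$ is still well defined. Let $y$ be a second set of $D$ variables, which $\lambda$ treats as scalars. Since $\lambda$ vanishes outside degree $3$, we have $\lambda(g_{abc}(y+x))=T(a,b,c)$.

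The space $\mathfrak a=\{p:\lambda(pp')=0\text{ for all }p'\in\C[x]\}$ has codimension at most $2D+2$. Indeed, the pairing $\lambda(pp')$ matches degree $i$ only with degree $3-i$, and its four blocks have ranks at most $1$, $D$, $D$ and $1$.

Let $P_q$ be the space of polynomials of degree at most $q$ in $D$ variables, and let $N_q=\binom{D+q}D$ be its dimension. Choose points $u_s\in\C^D$ and polynomials $L_s\in P_{q+3}$, for $1\le s\le N_{q+3}$, such that $f=\sum_sf(u_s)L_s$ for all $f\in P_{q+3}$. For $p\in P_q$, apply this identity to $u\mapsto g_{abc}(u)\,p(u-x)$. Substituting $u=y+x$ and applying $\lambda$ gives
\[
T(a,b,c)\,p(y)=\sum_sg_{abc}(u_s)\;\lambda\bigl(p(u_s-x)\,L_s(y+x)\bigr).
\]
Each $g_{abc}(u_s)$ is a product of linear forms in $a$, $b$ and $c$. The factor next to it is linear in $p$ and depends only on the class of $p(u_s-x)$ modulo $\mathfrak a$. It is therefore a linear map $P_q\to P_{q+3}$ of rank at most $2D+2$. After composing with a projection onto $P_q$, we obtain
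\[
R[T\otimes I_{N_q}]\le(2D+2)N_{q+3}.
\]
Given $m$, choose $q$ with $N_{q-1}<m\le N_q$, and note that $N_{q+3}/N_{q-1}\to1$.
\end{proof}

A generic $m\times m$ matrix becomes $I_m$ after a change of basis, and a generic $T$ has rank at least $n^2/3$. Thus two independent generic tensors of different sides and total order $5$ can violate multiplicativity by a factor of order $n$.

The theorem also applies to $W_l$. Identify $[n]$ with the subsets of $[l]$, and complement the slice index. The entries equal to $1$ are then at the triples that partition $[l]$, and the other entries are $0$, so the tensor is symmetric. For fixed $n$ and $k\to\infty$ we get $R[A^{(l)}]\le(2n+2+o(1))n^{k-1}$, close to Weitz's lower bound of $(2n-1)n^{k-1}$.

\section{Conclusion}
Over $\C$ and for fixed $k$, the largest rank of a hypercube tensor of Weitz's form is $\Theta(n^{k+1})$. Products of generic hypercubes of side $n$ and bounded order reach $n^{(1-\eps)r}$ while having small formulas. Our lower bounds rely on generic entries. They give no new explicit tensor, and they do not improve the bound for the pattern $W_l$, which has $\tau(W_l)=0$.

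\subsection{Open Problems}
\begin{itemize}
\item Does a bound of order $n^{k+1}$, for fixed $k\ge2$, hold for some pattern with entries in $\{0,1\}$? Does it hold in positive characteristic, where derivations need not extend to algebraic extensions?
\item For fixed orders, is the rank in Theorem \ref{main} equal to $(1-o(1))\prod_iR[T_i]$ as $n\to\infty$? Must the loss in Corollary \ref{weitz} grow with $k$?
\item What is the rank of $H_k(W_l)$? Since $\bR[W_l]=n$ \cite{Zui17}, its border rank is $n^k$, so a border rank argument cannot decide this.
\end{itemize}

\subsection{Additional Notes}
When $j=1$ and $J$ contains every leg, Theorem \ref{cover} is the classical parameter count for generic rank \cite{How78}, expressed through tangent spaces as in Terracini's lemma. Bounding a span of higher derivatives term by term is the method of Nisan and Wigderson \cite{NW97}. Differentiating in one group of variables and measuring the span in another appears in the skewed partial derivatives of Kayal, Nair and Saha \cite{KNS16}. Here the differentiated quantities are coefficients, on which the decomposition may depend arbitrarily, so the bound applies to a single tensor.

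Christandl, Jensen and Zuiddam \cite{CJZ18} disproved multiplicativity of rank, answering a question of Draisma and Saptharishi. They proved it for a matrix times a tensor with two slices, and left open the case of a matrix times a general three-dimensional tensor. Theorem \ref{long} shows that it fails there. The quotient $\C[x]/\mathfrak a$ in that proof is an apolar algebra, of the kind Bernardi and Ranestad \cite{BR13} use to bound cactus rank.

The closest result to Theorem \ref{main} that we know is due to Li \cite{Li26}. Using transcendence degree and derivations, he proves that rank is additive for the \emph{direct sum} of two independent generic cubical tensors of order three. Explicit hypercube tensors with the same leading bound as Weitz's were found independently by Alexeev, Forbes and Tsimerman \cite{AFT11}.

\end{document}
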